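\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tl}{\underline\theta}
\newcommand{\tu}{\bar\theta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\roman*)}

\title{The Limits of Information in Monopoly Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much surplus buyers can obtain from a Mussa--Rosen monopolist when the information of both parties is designed. The seller commits to a mechanism and her signal is contractible. The signals are otherwise unrestricted. For every Lipschitz convex cost of quality and every closed convex restriction on the distribution of types, a minimax formula gives the greatest consumer surplus at each profit. If supply is smooth and log-concave and costs depend linearly on the buyer's value, then every bounded prior and every welfare weight favoring buyers yield a unique optimal distribution of posterior means, whose form we characterize. We solve the problem completely for smooth log-concave priors on a bounded interval and a class of costs containing $x^\gamma/\gamma$, $\gamma\geq2$. At most one interval of values is garbled, and the highest values are always revealed. Two thresholds for the lowest possible value determine whether the buyer should be fully informed and whether the seller should be informed at all.
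\end{abstract}

\section{Introduction}

A monopolist who sells several qualities concedes only the rents that buyers' private information forces her to concede. Kyriazis (2026a) finds how large these rents can be when the distribution of types is chosen freely, and offers the answer as a benchmark for actual technologies of market formation. The leading such technology is information. Trials, labels, and recommendations determine what buyers know about their values, and data policies determine what the seller knows. None of them changes the underlying population.

For a single indivisible good, the limits of information are known from Bergemann, Brooks, and Morris (2015), Roesler and Szentes (2017), and Kartik and Zhong (2023). In each case, the best outcome for buyers is efficient and holds the seller to her lowest profit. With smooth, strictly convex costs, no such shortcut is available: a seller who chooses to supply efficient qualities leaves no rents. This paper finds the limits of information in the screening model of Mussa and Rosen (1978), allowing for type-dependent costs. Buyer and seller may receive arbitrary, correlated, private signals. The seller commits to a mechanism that can depend on her own signal.

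Our first result applies to any technology that confines the distribution of types to a closed convex set. It requires only that the cost of quality be convex, nondecreasing, and Lipschitz, and that net values be nonnegative and rise continuously with type. We express the frontier of attainable payoffs by a minimax formula. The minimum is over a single menu, which the seller could always have offered and which certifies the bound for all information structures at once. The frontier is attained by structures in which the buyer knows the seller's signal.

Our second result concerns information about a value drawn from an arbitrary bounded prior. Suppose supply is smooth and log-concave and costs depend linearly on the value. At each welfare weight that favors buyers, the optimal distribution of posterior means is unique, and quality strictly increases with the posterior mean. Wherever the buyer's information is garbled, the distribution follows a two-state differential equation, and the seller's signal does not distinguish among the types concerned. Atoms occur only where the prior has atoms. The atom at the top, a hallmark of freely chosen markets, therefore disappears under a continuous prior.

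Our third result is a complete solution for smooth log-concave priors, when supply is concave and has a convex derivative. There are three regimes. If the lowest possible value is high, the textbook structure, with a fully informed buyer and an uninformed seller, is optimal among all structures. If it is intermediate, low values are garbled, high values are revealed, and the seller remains uninformed. In these two regimes we thus also solve the Roesler--Szentes problem for nonlinear pricing. If the lowest value is lower still, low and high values are revealed, a middle interval is garbled, and the seller \emph{must} be given information. The uniform prior on $[0,1]$ with quadratic cost lies in this last regime when consumer surplus is maximized.

We do not characterize minimum consumer surplus at a given profit. Nor do we find the best signal for a seller who is required to stay uninformed in the third regime.

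\subsection{Related literature}

Kyriazis (2026a), building on Condorelli and Szentes (2020), characterizes efficient market compositions without a prior. Our differential equation is his, with one added constant. Yang (2021) and Bergemann, Heumann, and Morris (2023) also vary the demand facing a quality-differentiating monopolist. The closest work on information is Kyriazis (2026b), for which we rely on the summary in Kyriazis (2026a, Section 6.2). It studies learning, alone and with segmentation, for finitely many values. For a binary prior, and under curvature conditions, it obtains a separating interval followed by a top atom, and it shows that segmentation can enlarge the frontier. Our contributions relative to that account are the minimax formula, the treatment of arbitrary priors and of signals private to the seller, uniqueness for every prior, and the solution for log-concave densities.

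Bergemann, Heumann, and Wang (2026) solve for the consumer-optimal segmentation of a fixed market of fully informed buyers, with extensions to other weights and to adverse selection. They identify a majorization constraint on inverse hazard rates and show that quality is the same across segments. When the type distribution is fixed, our formula is a dual form of their program, and our proof of attainment uses their constraint. Our upper threshold corresponds to their elasticity threshold for useful segmentation. Under our conditions, garbling is useful in exactly the same circumstances.

With posted prices, Kartik and Zhong (2023) show that a seller who knows less than the buyer may as well know nothing. We find the exact range in which this remains true of optimal screening outcomes under log-concave priors. They obtain further payoffs through signaling by a privately informed seller, which commitment rules out here. Deb and Roesler (2024) study buyer-optimal learning about several goods, Bergemann, Heumann, and Morris (2026) let the seller control the buyer's information, and Mensch and Ravid (2022) let the buyer learn after seeing the menu.

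Our upper bound rests on the seller's variational inequality, as in Rochet and Chon\'e (1998). The price function for the information constraint comes from Kolotilin (2018) and Dworczak and Martini (2019). We obtain it by a limit argument of the kind used by Beiglb\"ock, Nutz, and Touzi (2017).

\section{Model}

\subsection{Preferences and costs}

Types lie in $\Theta=[\tl,\tu]$, where $0\leq\tl<\tu$. Quality is $x\in[0,\bar x]$ and the transfer is $t$. The buyer obtains $\theta x-t$ and has outside option zero. The seller obtains $t-m(\theta)x-C(x)$. Net value is $\nu(\theta)=\theta-m(\theta)$.

\begin{assumption}\label{a1}
The function $\nu$ is continuous, nonnegative, and strictly increasing. The function $C$ is convex, nondecreasing, and Lipschitz, with $C(0)=0$.
\end{assumption}

Let $\pi(\phi)=\max_x\{\phi x-C(x)\}$, and let supply $q(\phi)$ be the largest maximizer. Let $L$ be the larger of $\nu(\tu)$ and the Lipschitz constant of $C$. The supply curve is the compact set
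\[
\cS=\{(\phi,x)\in[0,L]\times[0,\bar x]:\phi x-C(x)=\pi(\phi)\}.
\]

\subsection{Information, timing, and technologies}

A \emph{design} consists of jointly distributed signals $(s_S,s_B)$ in standard Borel spaces and a Borel function $\theta(s_S,s_B)\in\Theta$ giving the type. The seller observes $s_S$ and the buyer observes $s_B$. Knowing the design, the seller commits to a mechanism, which assigns a quality and a bounded transfer to her signal and the buyer's report. For almost every $s_B$, truthful reporting must be at least as good in conditional expectation as any other report and as the outside option. Lotteries are unnecessary because $C$ is convex.

An \emph{outcome} is a design together with a profit-maximizing mechanism. Its expected payoffs are consumer surplus $\CS$ and profit $\Pi$. It is \emph{segmented} if the buyer's signal includes the seller's. The seller then offers an optimal menu in each segment $s_S$. The seller is \emph{uninformed} if $s_S$ is constant.

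A \emph{technology} is a nonempty, convex, weakly closed set $\cG\subseteq\Delta(\Theta)$. An outcome is feasible if the distribution $G$ of $\theta$ lies in $\cG$. For $\beta\in\mathbb R$, let
\[
U(\beta)=\sup\{\CS+\beta\Pi:\text{the outcome is feasible}\},
\]
and call an outcome \emph{optimal} if it attains $U(\beta)$. Free choice of composition is $\cG=\Delta(\Theta)$. Segmentation of a given market is $\cG=\{G\}$.

Our main application is information about a value $v$ with prior $F$, where $\Theta$ is the convex hull of $\supp F$. If $m$ is linear, payoffs depend on $v$ only through $\theta=\E[v\mid s_S,s_B]$. Put
\[
I_G(z)=\int_{\tl}^z[F(\theta)-G(\theta)]\,d\theta,\qquad
\cG_F=\{G: I_G\geq0,\ I_G(\tu)=0\}.
\]
By Strassen (1965), $G\in\cG_F$ if and only if there are $\theta\sim G$ and $v\sim F$ with $\E[v\mid\theta]=\theta$. Drawing $v$ in this way, independently of the signals given $\theta$, shows that the designs feasible under $\cG_F$ are exactly those induced by information structures.

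\section{The Surplus Frontier}

If $\beta\geq1$, revealing the type to both parties is optimal, and $U(\beta)=\beta\max_{G\in\cG}\int\pi(\nu)\,dG$. For $\beta<1$, write $\alpha=1-\beta$ and define
\begin{equation}\label{H}
H(\theta,B)=\max_{(\phi,x)\in\cS}\bigl\{[\nu(\theta)-\phi](x-B)+\beta\pi(\phi)\bigr\}.
\end{equation}
Let $\cB$ be the set of nondecreasing functions $B:\Theta\to[0,\alpha\bar x]$, and put
\[
W_B(\theta)=\int_{\tl}^\theta B(z)\,dz,\qquad
\psi_B(\theta)=W_B(\theta)+H(\theta,B(\theta)).
\]
Each $B\in\cB$ describes a menu, in which type $\theta$ receives quality $B(\theta)/\alpha$ and rent $W_B(\theta)/\alpha$.

\begin{theorem}[The frontier under any technology]\label{t1}
Under Assumption~\ref{a1}, the following hold for every technology $\cG$.
\begin{enumerate}
\item For $\beta<1$, some segmented outcome is optimal, and
\begin{equation}\label{minimax}
U(\beta)=\min_{B\in\cB}\ \sup_{G\in\cG}\int\psi_B\,dG.
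\end{equation}
\item At every feasible profit $p$, the greatest consumer surplus is $\Gamma(p)=\inf_{\beta\in\mathbb R}\{U(\beta)-\beta p\}$, and a segmented outcome attains it.
\item For $\beta<1$, all optimal outcomes assign quality by the same nondecreasing function of type, almost surely and outside a countable set of types. If also $\beta\geq0$, almost every buyer with $\pi(\nu(\theta))>0$ is served.
\end{enumerate}
\end{theorem}

\subsection{Proof outline and discussion}

\paragraph{Why one menu bounds every outcome.}
Whatever the design, the seller can disclose her signal and post a menu. She can also move her mechanism slightly toward that menu. The fact that she declines to do so limits the rents she is paying.

\begin{lemma}\label{bound}
Fix an outcome with random quality $x$, and let $B\in\cB$, possibly depending measurably on $s_S$. There is a random variable $\phi$, equal to a one-sided derivative of $C$ at $x$, such that
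\begin{equation}\label{vi}
\alpha\CS\leq\E\bigl[W_B(\theta)+(\nu-\phi)(\alpha x-B(\theta))\bigr].
\end{equation}
Consequently,
\begin{equation}\label{weak}
\CS+\beta\Pi\leq\E\bigl[W_B(\theta)+(\nu-\phi)(x-B(\theta))+\beta\pi(\phi)\bigr]\leq\E\,\psi_B(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $y=B/\alpha$ and $w=W_B/\alpha$. Consider the mechanism that computes a type $\theta'$ from $s_S$ and the report, assigns quality $y(\theta')$, and charges $\theta'y(\theta')-w(\theta')$. It satisfies the buyer's constraints ex post. These constraints are linear, so its average with the optimal mechanism, with weight $\varepsilon$ on the menu, is also feasible. The right derivative of profit at $\varepsilon=0$ is
\[
\E[(\nu-\phi)(y-x)-w]+\CS\leq0,
\]
where $\phi$ is the derivative of $C$ at $x$ on the side of $y$ (either side if $y=x$). This is \eqref{vi}. Since $(\phi,x)\in\cS$, total surplus is $\E[(\nu-\phi)x+\pi(\phi)]$. Adding $\beta$ times total surplus gives \eqref{weak}.
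\end{proof}

\paragraph{Why the bound is attained.}
For finitely many types, we let the designer assign virtual values directly, subject to the aggregate constraints that the seller's optimality imposes. The multipliers of these constraints cumulate to $B$. The maximand in \eqref{H} has complementarities between $\nu$ and $x$ and between $B$ and $\phi$. Quality is therefore monotone at the solution, whatever the curvature of $C$. This allows us to assemble the types into segments in which the seller chooses the assigned qualities. Approximation and a minimax theorem complete the proof in Appendix~\ref{appA}.

\section{Optimal Information for an Arbitrary Prior}

We now set $\cG=\cG_F$.

\begin{assumption}\label{a2}
Net value is $\nu(\theta)=\rho\theta$ for some $\rho\in(0,1]$. The cost $C$ is $C^1$ on $[0,\bar x]$ and $C^3$ on $(0,\bar x]$, with $C(0)=C'(0)=0$ and $C'(\bar x)>\rho\tu$. For $x>0$, $C''(x)>0$ and $-xC'''(x)/C''(x)\leq1$.
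\end{assumption}

This implies Assumption~\ref{a1}. Private values correspond to $\rho=1$, and $\rho<1$ gives adverse selection. The last inequality says that $q$ is log-concave. It holds for every power cost.

For $0\leq B\leq\alpha q(\rho\theta)$, the maximizing $\phi$ in \eqref{H} is unique (Lemma~\ref{point}). We denote it by $\varphi(\theta,B)$ and write $\eta(\theta,B)=\rho\theta-\varphi(\theta,B)$ for the margin of net value over marginal cost.

The \emph{garbling intervals} of $G\in\cG_F$ are the components of the open set $\{I_G>0\}$. A posterior mean outside these intervals almost surely equals the true value (Beiglb\"ock and Juillet, 2016).

\begin{theorem}[Optimal information]\label{t2}
Under Assumption~\ref{a2}, let $F$ be any prior and fix $\beta<1$.
\begin{enumerate}
\item All optimal outcomes have the same distribution $G$ of posterior means and the same payoffs. For a nondecreasing function $B$, all of them assign the strictly increasing quality $x(\theta)=q(\varphi(\theta,B(\theta)))$ almost surely.
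\item The distribution $G$ has atoms only at atoms of $F$, and none inside a garbling interval. For each garbling interval $(a,b)$ there are $\ell\in[a,b]$ and $\kappa\in\mathbb R$ such that $G$ has no mass in $(a,\ell)$, and on $(\ell,b)$ it has a positive density $g$ with
\begin{equation}\label{ode}
\frac{1-G(\theta)}{g(\theta)}=\eta(\theta,B(\theta)),\qquad
\eta(\theta,B(\theta))\,B'(\theta)=\rho x(\theta)+(1-\rho)B(\theta)-\kappa.
\end{equation}
\item In every optimal outcome, the seller's signal is independent of $\theta$ conditional on $\theta\in(\ell,b)$.
\end{enumerate}
Every point $(\Gamma(p),p)$ with $p$ strictly between the least and greatest feasible profits is the optimal payoff for some $\beta<1$.
\end{theorem}

\subsection{Proof outline and discussion}

The problem has two shadow prices. The function $B$ prices the seller's incentives. It increases only at types where her first-order condition holds with equality for almost every realization of her signal. A convex function $k\geq\psi_B$ prices the constraint $G\in\cG_F$. It is affine on garbling intervals and touches $\psi_B$ on the support of $G$.

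Where $B$ is constant, $\psi_B$ is strictly convex, so an affine function cannot touch it from above. Hence $B$ must increase at every garbled type. The seller's first-order condition then fixes the hazard rate at that type, whatever her signal. This is why she cannot distinguish among garbled types. It also leaves only the scale of $G$ free on each garbling interval. The prior mean on the interval fixes the scale, which gives uniqueness.

With $\kappa=0$, equation \eqref{ode} is the two-state system of Kyriazis (2026a), and $B$ is his propagation state. The constant $\kappa$ is the local shadow cost of raising a posterior mean.

\section{Log-Concave Priors}

\begin{assumption}\label{a3}
The density $f$ is positive, $C^2$, and log-concave on $(0,\tu)$, and $F$ is the corresponding distribution conditional on $[\tl,\tu]$. Supply is $C^3$ on $(0,\rho\tu]$, with $q''\leq0\leq q'''$.
\end{assumption}

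Uniform, truncated normal, truncated exponential, and log-concave beta priors qualify, as do the costs $x^\gamma/\gamma$ with $\gamma\geq2$. We hold $f$ fixed and treat the lowest value $\tl$ as a parameter.

The inverse hazard rate $h_F(\theta)=\int_\theta^{\tu}f/f(\theta)$ does not depend on $\tl$. It strictly decreases to zero, while $\eta(\theta,0)$ is nondecreasing from zero and positive for $\theta>0$. Thus there is a unique $\hat\theta\in(0,\tu)$ with
\[
h_F(\hat\theta)=\eta(\hat\theta,0).
\]
The \emph{Mussa--Rosen outcome} has a fully informed buyer and an uninformed seller. It assigns quality $q(\phi_F)$, where $\phi_F(\theta)=\rho\theta-h_F(\theta)$.

Call $(a,\ell,b,\kappa)$ \emph{admissible} if $\tl\leq a<\ell<b<\tu$, $a<\hat\theta$, and the following three conditions hold. First, \eqref{ode} has a solution on $[\ell,b]$ with $\eta>0$ and
\begin{equation}\label{bc}
B(\ell)=0,\qquad G(\ell)=F(a),\qquad G(b)=F(b),\qquad \eta(b,B(b))=h_F(b).
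\end{equation}
Second, setting $G=F(a)$ on $[a,\ell]$ and $G=F$ outside $[a,b]$ gives a distribution in $\cG_F$. Third,
\begin{equation}\label{chord}
\kappa\leq\frac{H(\ell,0)-H(a,0)}{\ell-a},\qquad\text{with equality if }a>\tl.
\end{equation}

\begin{theorem}[The solution for log-concave priors]\label{t3}
Under Assumptions~\ref{a2} and~\ref{a3}, fix $\beta<1$. There is $\theta^*\in[0,\hat\theta)$, independent of $\tl$, with the following properties.
\begin{enumerate}
\item If $\tl\geq\hat\theta$, the Mussa--Rosen outcome is optimal.
\item If $\tl<\hat\theta$, there is exactly one admissible quadruple, and it gives the optimal distribution. The only garbling interval is $(a,b)$, where
\[
a=\max\{\tl,\theta^*\},\qquad \hat\theta<b<\tu.
\]
Values below $a$ are revealed and receive quality $q(\varphi(\theta,0))$. Values above $b$ are revealed and receive their Mussa--Rosen quality. The quadruple is the same for all $\tl\leq\theta^*$.
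\item Some optimal outcome has an uninformed seller if and only if $\tl\geq\theta^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a2} and~\ref{a3}, the Mussa--Rosen outcome is Pareto efficient in $(\CS,\Pi)$ among all information structures if and only if $\tl\geq\hat\theta$, with $\hat\theta$ evaluated at $\beta=0$. For $C(x)=x^\gamma/\gamma$, this condition is $h_F(\tl)\leq(1-1/\gamma)\rho\tl$.
\end{corollary}

\subsection{Proof outline and discussion}

\paragraph{Why there is one garbling interval.}
Suppose buyers are fully informed and the market is optimally segmented. The shadow value $\psi_B$ of a type is then strictly convex below $\hat\theta$. Log-concavity makes it strictly convex above $\hat\theta$ as well. Garbling on either side alone is therefore harmful. At $\hat\theta$, however, the seller's incentives begin to bind and $\psi_B$ has a concave kink. The garbling interval irons out this kink.

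\paragraph{Why the highest values are revealed.}
A solution of \eqref{ode} leaves positive mass above its endpoint. When composition is free, that mass forms an atom at the highest type. An atomless prior cannot supply such an atom. Garbling must therefore end below the top, and the remaining buyers learn their values.

\subsection{The uniform--quadratic case}

Let $f$ be uniform on $(0,1)$, $C(x)=x^2/2$, $\rho=1$, and $\beta=0$. Then $\eta=(\theta-B)/2$, $H(\theta,0)=\theta^2/4$, and $\hat\theta=2/3$. In the variable $\tau=\log[(1-a)/(1-G)]$, system \eqref{ode} is linear, and
\begin{align}
\theta(\tau)&=\kappa+e^{\tau/2}\bigl[(\ell-\kappa)\cos\tfrac\tau2+\kappa\sin\tfrac\tau2\bigr],\notag\\
\eta(\tau)&=\tfrac12e^{\tau/2}\bigl[\ell\cos\tfrac\tau2-(\ell-2\kappa)\sin\tfrac\tau2\bigr].\label{spiral}
\end{align}

Here $\theta^*>0$, so all three regimes occur. To see this, suppose that $a=\tl=0$. Then $\kappa\leq\ell/4$ by \eqref{chord}, and $\ell<1/2$ because $G$ has mean $1/2$. Let $T$ be the value of $\tau$ at $b$. Positivity of $\eta$ gives $T<\pi$ (the number), and \eqref{bc} gives $\eta(T)=1-b=e^{-T}$. By \eqref{spiral},
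\[
e^{3T/2}\bigl[\cos\tfrac T2-\tfrac12\sin\tfrac T2\bigr]\geq2/\ell>4.
\]
On $[0,\pi]$ the left side is largest at $T=\pi/2$, where it equals $e^{3\pi/4}/\sqrt8<4$. This is a contradiction.

Numerically, for the prior on $[0,1]$, $(a,\ell,b,\kappa)\approx(0.218,\,0.399,\,0.937,\,0.154)$. Maximal consumer surplus is about $0.0586$. It is $1/18\approx0.0556$ with segmentation alone and $1/24\approx0.0417$ in the Mussa--Rosen outcome.

\section{Extensions}

\paragraph{Costly market formation.}
Suppose inducing $G\in\cG$ costs $\mathcal K(G)$, where $\mathcal K$ is finite, convex, and weakly lower semicontinuous. Parts (i) and (iii) of Theorem~\ref{t1} hold with $\mathcal K(G)$ subtracted from the objective and from the integral in \eqref{minimax}. The proof is unchanged, because the minimax step needs only concavity and upper semicontinuity in $G$. The cost need not be monotone in any stochastic order.

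\paragraph{Other contracting environments.}
Lemma~\ref{bound} uses two facts. The set of random contracts that the seller can implement is convex, and it contains those obtained by posting a menu to a buyer who knows $\theta$. No environment with these two properties, whether it involves hard evidence or learning over time, yields payoffs beyond the frontier of Theorem~\ref{t1}.

\section{Conclusion}

A single menu determines each supporting line of the surplus frontier, under any convex technology of market formation. When the technology is information, and under our cost conditions, the separating markets of Kyriazis (2026a) reappear as pieces of the optimal distribution of posterior means. Under a log-concave prior there is at most one such piece, and fully informed buyers take the place of the top atom. The minimum of consumer surplus at each profit remains open, as does optimal learning against an uninformed seller when $\tl<\theta^*$.

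\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Beiglb\"ock, M. and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability} 44.
\item Beiglb\"ock, M., M. Nutz, and N. Touzi (2017). Complete duality for martingale optimal transport on the line. \emph{Annals of Probability} 45.
\item Bergemann, D., B. Brooks, and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105.
\item Bergemann, D., T. Heumann, and S. Morris (2023). The optimality of constant mark-up pricing. arXiv:2301.13827.
\item Bergemann, D., T. Heumann, and S. Morris (2026). Screening with persuasion. \emph{Journal of Political Economy} 134.
\item Bergemann, D., T. Heumann, and M. C. Wang (2026). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.
\item Condorelli, D. and B. Szentes (2020). Information design in the holdup problem. \emph{Journal of Political Economy} 128.
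\item Deb, R. and A.-K. Roesler (2024). Multi-dimensional screening: Buyer-optimal learning and informational robustness. \emph{Review of Economic Studies} 91.
\item Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. \emph{Journal of Political Economy} 127.
\item Kartik, N. and W. Zhong (2023). Lemonade from lemons: Information design and adverse selection. arXiv:2305.02994.
\item Kolotilin, A. (2018). Optimal information disclosure: A linear programming approach. \emph{Theoretical Economics} 13.
\item Kyriazis, P. (2026a). Designing markets for screening: Optimal composition and the geometry of surplus. arXiv:2604.09340.
\item Kyriazis, P. (2026b). Companion paper on learning before screening, summarized in Kyriazis (2026a).
\item Mensch, J. and D. Ravid (2022). Monopoly, product quality, and costly information. arXiv:2202.09985.
\item Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18.
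\item Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66.
\item Roesler, A.-K. and B. Szentes (2017). Buyer-optimal learning and monopoly pricing. \emph{American Economic Review} 107.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.
\item Yang, K. H. (2021). Efficient demands in a multi-product monopoly. \emph{Journal of Economic Theory} 197.
\end{list}

\appendix
\section*{Appendix}

\section{The Surplus Frontier}\label{appA}

In this section Assumption~\ref{a1} holds and $\beta<1$. We use the theorem of Sion (1958) in the following form. Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If a real function on $X\times Y$ is concave and upper semicontinuous on $X$, and convex and lower semicontinuous on $Y$, then $\max_X\inf_Y=\inf_Y\max_X$.

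We also use the fact that every bounded nondecreasing function on $\Theta$ is a pointwise limit of continuous nondecreasing functions with the same bounds. To obtain them, interpolate linearly on increasing finite sets whose union is dense and contains the endpoints and all discontinuities.

\subsection{The pointwise problem}

Let $H^-(\theta,B)$ be the maximum in \eqref{H} under the added restriction $\phi\leq\nu(\theta)$.

\begin{lemma}\label{cap}
For every $B\geq0$,
\[
H(\theta,\min\{B,\alpha q(\nu(\theta))\})\leq H^-(\theta,B)\leq H(\theta,B).
\]
Moreover, $H(\theta,\alpha q(\nu(\theta)))=\beta\pi(\nu(\theta))$.
\end{lemma}

\begin{proof}
Since $\pi$ is an integral of $q$, the maximand in \eqref{H} equals
\[
\beta\pi(\nu)+\int_\phi^\nu\bigl\{[x-q(z)]+[\alpha q(z)-B]\bigr\}\,dz.
\]
The choice $\phi=\nu$ gives $H^-\geq\beta\pi(\nu)$. If $B\leq\alpha q(\nu)$ and $\phi>\nu$, both brackets are nonnegative on $(\nu,\phi)$, so the integral is nonpositive. Thus $H=H^-$ for such $B$. If $B=\alpha q(\nu)$ and $\phi<\nu$, both brackets are nonpositive, so $H=\beta\pi(\nu)$. The claims follow.
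\end{proof}

\begin{lemma}\label{mono}
Let $\theta<\theta'$ and $B\leq B'$. If $(\phi,x)$ attains $H(\theta,B)$ and $(\phi',x')$ attains $H(\theta',B')$, then $x\leq x'$. The same holds for $H^-$.
\end{lemma}

\begin{proof}
If $x'<x$, then $\phi'\leq\phi$, so each pair is feasible in both problems. Adding the two optimality inequalities gives
$[\nu(\theta')-\nu(\theta)](x'-x)+(B'-B)(\phi'-\phi)\geq0$.
The left side is negative, a contradiction.
\end{proof}

\subsection{Segmenting a given distribution}

Describe a segment by the joint law $\lambda$ of type, quality, and rent $(\theta,x,u)$, with $u\geq0$ bounded. Call $\lambda$ incentive compatible if $u\geq u'+(\theta-\theta')x'$ for all pairs of points in its support. The highest profit over such laws with type marginal $G$ is
\begin{equation}\label{profit}
\Pi^*(G)=\sup_y\int[\nu y-C(y)-W_y]\,dG,
\end{equation}
where $y:\Theta\to[0,\bar x]$ is nondecreasing. Indeed, each such $y$ is implementable with rents $W_y$. Conversely, given $\lambda$, the function
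\[
R(\theta)=\max\Bigl\{0,\ \sup_{\supp\lambda}[u'+(\theta-\theta')x']\Bigr\}
\]
is convex. On the support, $u=R(\theta)$ and $x$ is a subgradient of $R$ at $\theta$. Choose a subgradient selection $y$ equal to $\E[x\mid\theta]$ almost surely. Then $W_y\leq R$, and Jensen's inequality shows that $y$ earns at least as much as $\lambda$.

The supremum in \eqref{profit} may be restricted to continuous $y$, so $\Pi^*$ is weakly lower semicontinuous. Let $\Lambda$ be the set of incentive-compatible laws on $\Theta\times[0,\bar x]\times[0,\tu\bar x]$ whose profit is at least $\Pi^*$ of their marginal. Both requirements survive weak limits, so $\Lambda$ is compact.

Every $\mu\in\Delta(\Lambda)$ defines a segmented outcome. Draw $\lambda$ from $\mu$ and $(\theta,x,u)$ from $\lambda$. The seller observes $\lambda$ and the buyer observes everything. The seller offers the contracts $(x,\theta x-u)$ from $\supp\lambda$, and the buyer takes the one drawn. Any other mechanism induces an incentive-compatible law in almost every segment and so earns no more. The payoffs and the aggregate distribution are continuous and affine in $\mu$.

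\begin{lemma}\label{finite}
Let $G$ have masses $g_i>0$ at $\theta_1<\dots<\theta_N$. There are $\mu\in\Delta(\Lambda)$ with aggregate $G$ and a right-continuous step function $B\in\cB$, with jumps only at the $\theta_i$, such that $\CS+\beta\Pi\geq\int\psi_B\,dG$.
\end{lemma}

\begin{proof}
\emph{Step 1: a convex program.}
For $i<N$, let $K_i\subset\mathbb R^2$ be the convex hull of the points
\[
(h,r)=\bigl(\nu(\theta_i)-\phi,\ [\nu(\theta_i)-\phi]x+\beta\pi(\phi)\bigr),
\qquad(\phi,x)\in\cS,\quad\phi\leq\nu(\theta_i).
\]
Define $K_N$ in the same way with $\phi=\nu(\theta_N)$. These sets are compact. Maximize $\sum_ig_ir_i$ over $(h_i,r_i)\in K_i$, subject to
\begin{equation}\label{major}
\sum_{i\geq j}g_i(\theta_i-\theta_j-h_i)\geq0,\qquad j<N.
\end{equation}
The constraints are strict at $h=0$, so there are Lagrange multipliers $\xi_j\geq0$. Put $\widehat B=\sum_j\xi_j\one_{[\theta_j,\tu]}$. The Lagrangian is
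\[
\sum_ig_i\bigl[r_i-\widehat B(\theta_i)h_i+W_{\widehat B}(\theta_i)\bigr].
\]
At a solution, $r_i-\widehat B(\theta_i)h_i$ therefore equals $H^-(\theta_i,\widehat B(\theta_i))$ for $i<N$, and $\beta\pi(\nu(\theta_N))$ for $i=N$.

Let $B$ equal zero below $\theta_1$, $\min\{\widehat B(\theta_i),\alpha q(\nu(\theta_i))\}$ on $[\theta_i,\theta_{i+1})$, and $\alpha q(\nu(\theta_N))$ on $[\theta_N,\tu]$. By Lemma~\ref{cap}, the value of the program is at least $\int\psi_B\,dG$.

Write each optimal $(h_i,r_i)$ as a finite convex combination of generating points. This divides type $i$ into \emph{cells}, each with its own $(\phi,x)$ and margin $h=\nu(\theta_i)-\phi$. For $i<N$, each cell attains $H^-(\theta_i,\widehat B(\theta_i))$. By Lemma~\ref{mono}, cells of higher types have weakly higher quality. This includes type $N$, whose $\phi$ is strictly the highest.

\emph{Step 2: chains.}
A \emph{chain} consists of masses $n_1,\dots,n_J>0$ taken from cells with types $z_1<\dots<z_J$, whose margins satisfy
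\[
h^J=0,\qquad n_lh^l=(z_{l+1}-z_l)\sum_{l'>l}n_{l'}\quad(l<J).
\]
For any nondecreasing $y\geq0$, total rent in a chain is at least $\sum_ln_lh^ly(z_l)$. Profit is thus at most $\sum_ln_l\pi(\phi^l)$. The cells' own qualities are monotone and attain this bound when adjacent downward constraints bind and the lowest type has no rent. After normalization, a chain therefore gives an element of $\Lambda$. It contributes $\sum_ln_l[h^lx^l+\beta\pi(\phi^l)]$ to the objective. Summing the defining equations also gives
\begin{equation}\label{abel}
\sum_ln_l(z_l-h^l)=z_1\sum_ln_l.
\end{equation}

\emph{Step 3: dividing the cells into chains.}
Start with type $N$, which forms a chain by itself. Suppose all cells of types above $j$ have been placed in finitely many chains. Give a chain of mass $M$ and lowest type $z_1$ the \emph{capacity} $M(z_1-\theta_j)$. By \eqref{abel} and \eqref{major}, total capacity is
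\[
\sum_{i>j}g_i(\theta_i-\theta_j-h_i)\geq g_jh_j.
\]
Chains can be split proportionally. We can therefore assign disjoint fractions of chains to the cells of type $j$, so that a cell with mass $n$ and margin $h>0$ receives capacity $nh$. Attach mass $c/h$ of the cell to the bottom of each assigned fraction of capacity $c$. The result is a chain, and the cell is exhausted. Cells with $h=0$ start new chains.

By induction, all cells are placed. The resulting segmentation attains the value of the program.
\end{proof}

\begin{lemma}\label{fixed}
For every $G\in\Delta(\Theta)$, some $\mu\in\Delta(\Lambda)$ with aggregate $G$ has $\CS+\beta\Pi=\inf_{B\in\cB}\int\psi_B\,dG$.
\end{lemma}

\begin{proof}
Round types down to finite grids that contain $\tl$ and have vanishing mesh, obtaining $G_n$. Let $\mu_n$ and $B_n$ be given by Lemma~\ref{finite}. Rounding does not change the value of $B_n$. The functions $W_{B_n}$ are uniformly Lipschitz, and $H$ is uniformly continuous on $\Theta\times[0,\alpha\bar x]$. Hence $\int\psi_{B_n}\,d(G_n-G)\to0$.

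A weak limit point of $\mu_n$ thus has aggregate $G$ and value at least the infimum. Lemma~\ref{bound} gives the reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

\emph{Part (i).} By Lemmas~\ref{bound} and~\ref{fixed}, $U(\beta)=\sup_{G\in\cG}\inf_B\int\psi_B\,dG$. Pointwise convergence of $B$ implies bounded pointwise convergence of $\psi_B$, so the infimum may be restricted to continuous $B$. For these, the integral is continuous and affine in $G$. It is also convex and sup-norm continuous in $B$.

By Sion's theorem, the supremum is attained, and there are continuous $B_n\in\cB$ with
\begin{equation}\label{seq}
\max_{G\in\cG}\int\psi_{B_n}\,dG\longrightarrow U(\beta).
\end{equation}
Lemma~\ref{fixed} supplies an optimal segmented outcome. By Helly's selection theorem, a subsequence of $B_n$ converges everywhere to some $B\in\cB$. Then $\int\psi_B\,dG\leq U(\beta)$ for every $G\in\cG$. Together with Lemma~\ref{bound}, this proves \eqref{minimax}.

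\emph{Part (ii).} The payoffs of those $\mu\in\Delta(\Lambda)$ with aggregate in $\cG$ form a compact convex set $K$. For every real $\beta$, the maximum of $c+\beta p$ over $K$ is $U(\beta)$. Any feasible payoff $(c,p)$ satisfies $c+\beta p\leq U(\beta)$ for all $\beta$. Letting $\beta\to\pm\infty$ shows that $p$ is a profit attained in $K$. By concave conjugacy, $\inf_\beta\{U(\beta)-\beta p\}$ is the greatest consumer surplus in $K$ at that profit.

\emph{Part (iii).} Fix a minimizer $B$. In an optimal outcome, \eqref{vi} and \eqref{weak} hold with equality, so $(\phi,x)$ almost surely attains $H(\theta,B(\theta))$. By Lemma~\ref{mono}, the sets of maximizing qualities are ordered across types. They are therefore singletons outside a countable set.

Now let $\beta\geq0$ and $\pi(\nu)>0$, so that $\nu>C'(0+)$. A pair $(\phi,0)\in\cS$ has $\phi\leq C'(0+)$ and yields $-(\nu-\phi)B\leq0$. If $\beta>0$ or $B>0$, the choice $\phi=\nu$ is strictly better. If $\beta=B=0$, any $\phi\in(C'(0+),\nu)$ is strictly better. Hence $x>0$.\qed

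\section{Optimal Information for an Arbitrary Prior}

In this section Assumption~\ref{a2} holds, $\cG=\cG_F$, and $\beta<1$. Write $\bar G=1-G$ and $\bar F=1-F$.

\subsection{The maximizing quality}

\begin{lemma}\label{point}
On the domain $0\leq B\leq\alpha q(\rho\theta)$, the maximizer $\varphi$ is unique and continuous, and $\varphi(0,0)=0$. For $\theta>0$, the functions $\varphi$ and $H$ are $C^1$, with
\[
0<\varphi\leq\rho\theta,\qquad 0<\varphi_\theta\leq\rho,\qquad\varphi_B>0,\qquad
H_\theta=\rho[q(\varphi)-B],\qquad H_B=-\eta.
\]
Moreover, $\eta=0$ if and only if $B=\alpha q(\rho\theta)$. For $\theta>0$, $\varphi$ is the only positive solution of
\begin{equation}\label{foc}
B=\alpha q(\phi)-(\rho\theta-\phi)q'(\phi).
\end{equation}
\end{lemma}

\begin{proof}
For $\phi>0$, the derivative of the maximand is $q'(\phi)[\rho\theta-T(\phi)]$, where
\[
T(\phi)=\phi+\frac{\alpha q(\phi)-B}{q'(\phi)}.
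\]
Put $\phi_0=C'(B/\alpha)\leq\rho\theta$. Below $\phi_0$, we have $T(\phi)<\phi<\rho\theta$. Above $\phi_0$, we have $T(\phi)>\phi$, and log-concavity of $q$ gives
\[
T'=1+\alpha-(\alpha q-B)q''/(q')^2\geq1.
\]
Also $T(\phi_0+)=\phi_0$. When $B=0$, this holds because $\log q$ is concave and tends to $-\infty$ at zero, so that $q/q'\to0$.

For $\theta>0$, the unique maximizer is thus the solution of $T(\phi)=\rho\theta$, which is \eqref{foc}. It is positive, and it equals $\rho\theta$ exactly when $\phi_0=\rho\theta$. For $\theta=0$, the maximizer is zero. The maximum theorem, the implicit function theorem, and the envelope theorem give the remaining claims.
\end{proof}

\subsection{The two shadow prices}

\paragraph{The price of information.}
For continuous $\psi$, apply Sion's theorem to $\int(\psi-k)\,dG+\int k\,dF$, with $G\in\Delta(\Theta)$ and $k$ continuous and convex. This gives
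\[
\max_{G\in\cG_F}\int\psi\,dG=\inf\Bigl\{\int k\,dF:k\geq\psi,\ k\text{ continuous and convex}\Bigr\}.
\]
Take the pointwise convergent sequence $B_n$ from \eqref{seq}, and convex $k_n\geq\psi_{B_n}$ with $\int k_n\,dF\to U(\beta)$.

The $k_n$ are uniformly bounded below. For interior $z$, convexity gives $k_n\geq k_n(z)$ on $[\tl,z]$ or on $[z,\tu]$, and both intervals have positive prior mass. The $k_n$ are therefore locally uniformly bounded in the interior. A subsequence converges pointwise to a convex function $k$, finite except possibly at the endpoints. Fatou's lemma gives $\int k\,dF\leq U(\beta)$. Jensen's inequality gives $\int k\,dG\leq\int k\,dF$ for $G\in\cG_F$.

Let $B$ be the limit of $B_n$, so that $\psi_B\leq k$. Replace $B$ by $\min\{B,\alpha q(\rho\theta)\}$, and then by its left limit at each interior point. The inequality $\psi_B\leq k$ survives the first change by Lemma~\ref{cap}, and the second by continuity of $k$ in the interior. Thus $B$ is still a minimizer in \eqref{minimax}.

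We fix this pair $(B,k)$, write $\psi=\psi_B$, and define
\[
x(\theta)=q(\varphi(\theta,B(\theta))),\qquad h(\theta)=\eta(\theta,B(\theta)),\qquad
\chi(\theta)=\rho x(\theta)+(1-\rho)B(\theta).
\]
By Lemma~\ref{point}, $x$ and $\chi$ are strictly increasing. In the interior, $h$ is left-continuous. The function $\psi$ is left-continuous there and has only downward jumps, so it is upper semicontinuous.

Consider any optimal outcome, with distribution $G$. Its quality is $x(\theta)$ almost surely, and
\[
U(\beta)=\int\psi\,dG\leq\int k\,dG\leq\int k\,dF\leq U(\beta).
\]
Hence $k=\psi$ $G$-almost everywhere. For a compact interior interval $J$, subtracting $\int_J(\theta-z)^+k''(dz)$ from $k$ leaves a convex function. It follows that $0=\int k\,d(F-G)\geq\int_JI_G(z)\,k''(dz)$. We conclude:
\begin{equation}\label{cs1}
\begin{gathered}
k=\psi\text{ at every point of }\supp G\text{ in }(\tl,\tu),\\
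k\text{ is affine on each garbling interval.}
\end{gathered}
\end{equation}

\paragraph{The seller's incentives.}
Define the linear functional $\cL(A)=\int(W_A-hA)\,dG$. In \eqref{vi}, $\phi=C'(x)$ does not depend on the menu, and equality holds at $B$. Hence $B$ minimizes $\cL$ on $\cB$. Since $B\leq\alpha q(\rho\tu)<\alpha\bar x$, we may rescale $B$ slightly, or add a small multiple of any bounded, nonnegative, nondecreasing $A$. Therefore $\cL(B)=0$, and $\cL(A)\geq0$ for all such $A$. In particular,
\[
D(z):=\cL(\one_{[z,\tu]})=\int_z^{\tu}\bar G\,d\theta-\int_{[z,\tu]}h\,dG\geq0.
\]
The function $D$ is left-continuous, and $\cL(\one_{(z,\tu]})=D(z+)=D(z)+h(z)G(\{z\})$.

Write $B$ as the sum of the constant $B(\tl)$, the mixture $\int_{[\tl,\tu)}\one_{(z,\tu]}\,dB(z)$, and a jump at $\tu$. The functional $\cL$ is nonnegative on each part and zero on the sum. Hence, for $z<z'<\tu$,
\begin{equation}\label{cs2}
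B(\tl)D(\tl)=0,\qquad
B(z')>B(z)\ \Longrightarrow\ D(\cdot+)\text{ has a zero in }[z,z').
\end{equation}
Equality in \eqref{vi} and $\cL(B)=0$ also determine the payoffs:
\begin{equation}\label{pay}
\CS=\int hx\,dG,\qquad\Pi=\int\pi(C'(x))\,dG.
\end{equation}

\subsection{Garbling intervals}

\begin{lemma}\label{slopes}
For $\tl<z<z'<\tu$,
\begin{align}
\psi(z')-\psi(z)&\leq\int_z^{z'}\chi\,d\theta,\label{up}\\
\psi(z')-\psi(z)&\geq\chi(z)(z'-z)-[h(z)+\rho(z'-z)]\,[B(z')-B(z)].\label{down}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{point},
\[
H(z',B(z'))\leq H(z',B(z))\leq H(z,B(z))+\rho[x(z')-B(z)](z'-z).
\]
Adding $W_B(z')-W_B(z)\leq B(z')(z'-z)$ gives
\[
\psi(z')-\psi(z)\leq\bigl\{\chi(z')+\rho[B(z')-B(z)]\bigr\}(z'-z).
\]
Summing over partitions with vanishing mesh proves \eqref{up}. For \eqref{down}, use the maximizer at $z$ as a feasible choice in $H(z',B(z'))$, together with $W_B(z')-W_B(z)\geq B(z)(z'-z)$.
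\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(ii)]
Let $(a,b)$ be a garbling interval, let $\kappa$ be the slope of $k$ on it, and take $z\in(a,b)\cap\supp G$. For $z_0\in(a,z)$, \eqref{cs1} and \eqref{up} give
\[
\kappa(z-z_0)\leq\psi(z)-\psi(z_0)<\chi(z)(z-z_0).
\]
Thus $\kappa<\chi(z)$. For $z'\in(z,b)$, \eqref{cs1} and \eqref{down} give
\begin{equation}\label{key}
0<[\chi(z)-\kappa](z'-z)\leq[h(z)+\rho(z'-z)]\,[B(z')-B(z)].
\end{equation}
Hence $B(z')>B(z)$ for every such $z'$. By \eqref{cs2} and right-continuity of $D(\cdot+)$, we have $D(z+)=0$.

If $h(z)=0$, then $B(z)=\alpha q(\rho z)$. The cap on $B$ then forces $B(z')-B(z)\to0$ as $z'\downarrow z$, contradicting \eqref{key}. Thus $h(z)>0$, and $D(z+)=0$ gives
\[
G(\{z\})=0,\qquad D(z)=0.
\]

Next, $G$ has mass in every interval $(z,z+\varepsilon)$. Suppose not. If $\bar G(z)>0$, then $D(z+\varepsilon)=-\varepsilon\bar G(z)<0$ for small $\varepsilon$. If $\bar G(z)=0$, then for small $\varepsilon$,
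\[
D(z-\varepsilon)=\int_{[z-\varepsilon,z]}(\theta-z+\varepsilon-h)\,dG<0,
\]
because $h$ is left-continuous and positive at $z\in\supp G$. Both contradict $D\geq0$.

No gap in the support can therefore begin inside $(a,b)$. The support meets $(a,b)$ in $(a,b)\cap[\ell,b)$ for some $\ell\in[a,b]$. On this set $D=0$, so $h\,dG=\bar G\,d\theta$. This is the first equation in \eqref{ode}.

On the same set, $H(\theta,B(\theta))=k(\theta)-W_B(\theta)$. Since $H$ is strictly decreasing in $B$ on the domain of Lemma~\ref{point}, $B$ is continuous there. The right side is then $C^1$, and $H_B=-h<0$. By the implicit function theorem, $B$ is $C^1$ on $(\ell,b)$. Differentiation gives $hB'=\chi-\kappa$.

Finally, if $I_G(z)=0$, nonnegativity of $I_G$ implies
\begin{equation}\label{touch}
F(z-)\leq G(z-)\leq G(z)\leq F(z).
\end{equation}
Every atom of $G$ is therefore an atom of $F$.
\end{proof}

\subsection{Uniqueness and the seller's signal}

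\begin{proof}[Completion of the proof of Theorem~\ref{t2}]
Let $G_1$ and $G_2$ be optimal distributions and let $G$ be their average. The conditions $\int\psi\,dG=\int k\,dF$, $D\geq0$, and $\cL(B)=0$ are preserved by averaging. The proof of part (ii) used nothing else about $G$, so it applies.

Outside the garbling intervals of $G$, we have $I_{G_1}=I_{G_2}=0$. On such an interval $(a,b)$, neither $G_i$ has atoms, or mass in $(a,\ell)$. The nonnegative functions $D_i$ average to zero on $(\ell,b)$, so both vanish there. Thus $h\,dG_i=\bar G_i\,d\theta$ on $(\ell,b)$. It follows that $\bar G_i=c_i\bar G$ on all of $(a,b)$ for some constant $c_i$.

Since $I_{G_i}(a)=I_{G_i}(b)=0$,
\[
\int_a^b\bar G_i\,d\theta=\int_a^b\bar F\,d\theta=\int_a^b\bar G\,d\theta>0.
\]
Hence $c_i=1$, so $I_{G_1}=I_{G_2}$ everywhere and $G_1=G_2$. With \eqref{pay}, this proves (i).

For (iii), apply \eqref{vi} to $B+\varepsilon\one_E(s_S)\one_{[z,\tu]}$ for each measurable set $E$. Let $D_s$ be the function $D$ computed from the conditional distribution $G_s$ of $\theta$ given $s_S=s$. We obtain $D_s(z)\geq0$ for almost every $s$. Its mean is $D(z)$, which is zero on $(\ell,b)$. Using rational $z$ and left-continuity, $D_s=0$ on $(\ell,b)$ for almost every $s$. As above, $G_s$ is proportional to $G$ there.

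For the last claim, let $\beta\geq1$. An optimal outcome then maximizes total surplus, so $C'(x)=\nu$ almost surely. Inequality \eqref{vi} with the null menu says that every outcome has $\CS\leq\E[(\nu-C'(x))x]$. The outcome therefore has zero consumer surplus and the greatest feasible profit. At an interior profit $p$, the concave function $\Gamma$ has a supergradient $-\beta$. The payoff $(\Gamma(p),p)$ is optimal at this weight, which must be below one.
\end{proof}

\section{Log-Concave Priors}

We now add Assumption~\ref{a3} and keep the notation of the preceding section. We normalize $f$ to be the density of $F$ on $\Theta$. The optimal $G$ is atomless, so $D$ is continuous. Put $r(\theta,\phi)=(\rho\theta-\phi)q(\phi)+\beta\pi(\phi)$.

The formula
\[
h_F(\theta)=\int_0^{\tu-\theta}\frac{f(\theta+z)}{f(\theta)}\,dz
\]
and log-concavity show that $h_F$ strictly decreases to zero.

\subsection{The shadow value of a fully informed type}

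On $[\hat\theta,\tu]$, we have $\phi_F\geq\varphi(\theta,0)>0$. Define
\[
B_F=\alpha q(\phi_F)-h_Fq'(\phi_F).
\]
By Lemma~\ref{point} and its proof, $0\leq B_F\leq\alpha q(\rho\theta)$, $B_F(\hat\theta)=0$, and $\varphi(\theta,B_F(\theta))=\phi_F(\theta)$.

\begin{lemma}\label{convex}
On $[\hat\theta,\tu)$, $B_F'>0$. For $z\geq\hat\theta$, the function
$k_F(\theta)=\int_z^\theta B_F+H(\theta,B_F(\theta))$
is strictly convex.
\end{lemma}

\begin{proof}
Evaluate $q$ and its derivatives at $\phi_F$. Put $\sigma=-h_F'\geq0$ and $N=(1+\alpha)q'-h_Fq''>q'$. Then $\phi_F'=\rho+\sigma$, and
\begin{align*}
B_F'&=N\sigma+\rho(N-q')>0,\\
B_F''&=N\sigma'+q''\phi_F'(\alpha\phi_F'+2\sigma)-h_Fq'''(\phi_F')^2\leq N\sigma'.
\end{align*}
Since $\sigma=1+h_F(\log f)'$, log-concavity gives
\[
h_F\sigma'=\sigma(1-\sigma)+h_F^2(\log f)''\leq\sigma(1-\sigma).
\]
Now $k_F'=\rho q+(1-\rho)B_F-h_FB_F'$, and therefore
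\begin{align*}
k_F''&\geq\rho q'(\rho+\sigma)+(1-\rho+\sigma)[N\sigma+\rho(N-q')]-N\sigma(1-\sigma)\\
&=\rho^2q'+2N\sigma^2+\rho(1-\rho)(N-q')>0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{tail}
Let $z\in[\tl,\tu)$ satisfy $I_G(z)=0$.
\begin{enumerate}
\item If $D(z)=0$, then $z\geq\hat\theta$.
\item If $z\geq\hat\theta$ and $B(z)D(z)=0$, then $G=F$ and $B=B_F$ on $(z,\tu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $z>0$, since otherwise $D(z)=\int(\theta-h)\,dG>0$. By \eqref{touch}, $G(z)=F(z)$. Since $I_G\geq0$, there are $z'\downarrow z$ with $G(z')\leq F(z')$. On $[z,z']$ we have $h\leq\eta(z',0)$. Using $D(z')\geq0$ and then $I_G(z')\geq0$,
\[
\eta(z',0)[F(z')-F(z)]\geq\int_z^{z'}h\,dG\geq\int_z^{z'}\bar G\,d\theta\geq\int_z^{z'}\bar F\,d\theta.
\]
Dividing by $z'-z$ and taking limits gives $\eta(z,0)\geq h_F(z)$.

(ii) The restrictions of $G$ to the two sides of $z$ are mean-preserving contractions of those of $F$. Since $\int k\,dG=\int k\,dF$, equality holds on each side separately.

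Both $(B-B(z))^+$ and $\min\{B,B(z)\}$ are nonnegative and nondecreasing, and they sum to $B$. Hence $\cL$ vanishes on each, and $\cL(B\one_{[z,\tu]})=B(z)D(z)=0$.

Write $\phi=C'(x)$. With all integrals over $[z,\tu]$, we obtain
\begin{align*}
\int r(\theta,\phi)\,dG
&=\int[k-W_B(z)]\,dG=\int[k-W_B(z)]\,dF\\
&\geq\int\bigl[W_B-W_B(z)-h_FB+r(\theta,\phi_F)\bigr]\,dF
=\int r(\theta,\phi_F)\,dF\\
&=\int k_F\,dF\ \geq\ \int k_F\,dG\\
&\geq\cL(B_F\one_{[z,\tu]})+\int r(\theta,\phi)\,dG\ \geq\ \int r(\theta,\phi)\,dG.
\end{align*}
The first inequality uses $k\geq\psi$ and the choice $\phi_F$ in $H(\theta,B)$. The next two equalities follow by integration by parts. The second inequality uses convexity of $k_F$, and the third uses the choice $\phi$ in $H(\theta,B_F)$.

All inequalities are therefore equalities. Strict convexity of $k_F$ gives $G=F$ above $z$. Uniqueness of the maximizer gives $\phi=\phi_F$ almost everywhere there, so $B=B_F$ almost everywhere by \eqref{foc}. Since $B$ is monotone and $B_F$ is continuous, they agree on $(z,\tu)$.
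\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

\emph{Step 1: $\tl\geq\hat\theta$.}
By \eqref{cs2}, Lemma~\ref{tail}(ii) applies at $z=\tl$. Thus $G=F$ and $h=h_F$. Since $\phi_F$ is positive and increasing, \eqref{pay} gives the payoffs of the Mussa--Rosen outcome. This proves (i). From now on, let $\tl<\hat\theta$.

\medskip\noindent\emph{Step 2: there is exactly one garbling interval.}
By \eqref{touch}, a garbling interval $(a,b)$ has $G$-mass $F(b)-F(a)>0$. Hence $\ell<b$, and $D(b)=0$ by continuity. Fix $z\in(\ell,b)$. On $[z,b)$,
\[
\frac1h=\frac{B'}{\chi-\kappa}\leq\frac{B'}{\chi(z)-\kappa},
\]
which is integrable. Thus $\bar G(b)=\bar G(z)\exp(-\int_z^b d\theta/h)>0$. Since $G$ is atomless, $b<\tu$. Lemma~\ref{tail} gives $G=F$ and $B=B_F$ above $b$. There is consequently at most one garbling interval.

Suppose there is none, so that $G=F$. Let $z$ be the smallest zero of $D$, which exists because $D(\tu)=0$. Lemma~\ref{tail}(i) gives $z\geq\hat\theta$. By \eqref{cs2}, $B=0$ below $z$, so $D'=f[\eta(\theta,0)-h_F]$ there. This is positive above $\hat\theta$, and $D\geq0$ forces $z=\hat\theta$.

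Lemma~\ref{tail}(ii) now gives $B=B_F$ above $\hat\theta$. By \eqref{cs1}, $k=\psi$ throughout the interior. Its derivative therefore falls at $\hat\theta$ by $h_F(\hat\theta)B_F'(\hat\theta)>0$, contradicting convexity.

\medskip\noindent\emph{Step 3: the optimum gives an admissible quadruple.}
On $[\tl,a]$ we have $I_G=0$. A zero of $D$ there would rule out the garbling interval by Lemma~\ref{tail}. Hence $D>0$ on $[\tl,a]$, and so $\ell>a$. On $(a,\ell)$, $D(z)=(\ell-z)\bar G(\ell)>0$. By \eqref{cs2}, $B=0$ on $[\tl,\ell]$. If $a\geq\hat\theta$, Lemma~\ref{tail}(ii) would apply at $a$ and again rule out the interval. Thus $a<\hat\theta$.

Since $k=\psi$ on $[\ell,\tu)$, $B$ is continuous there. Hence $B_F(b)=B(b)>0$, which gives $b>\hat\theta$ and $h(b)=h_F(b)$. This establishes \eqref{bc}.

On $(a,\ell]$, the affine function $k$ lies above $H(\cdot,0)$, with equality at $\ell$. If $a>\tl$, equality also holds at $a$, by \eqref{cs1}. This is \eqref{chord}. The stated qualities follow from $B=0$ below $a$ and $B=B_F$ above $b$.

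\medskip\noindent\emph{Step 4: every admissible quadruple gives the optimum.}
In this step, $G$, $B$, and the functions derived from them refer to an arbitrary admissible quadruple. Extend $B$ by zero below $\ell$.

The function $H(\cdot,0)$ is strictly convex, so \eqref{chord} gives $\kappa<H_\theta(\ell,0)=\chi(\ell)$. Since $\chi$ increases as long as $B$ does, \eqref{ode} implies $B'>0$ on $[\ell,b]$. Then \eqref{bc} gives $b>\hat\theta$ and $B(b)=B_F(b)$. Extend $B$ by $B_F$ above $b$, so that $B\in\cB$.

Let $k=\psi_B$, except on $[a,\ell]$, where $k$ continues the affine function that $\psi_B$ equals on $[\ell,b]$. By \eqref{chord}, $k\geq\psi_B$ and $k$ is convex on $[\tl,b]$. By Lemma~\ref{convex}, it is convex on $[b,\tu]$.

If its slope fell at $b$, we would have $B'(b-)<B_F'(b)$. Just below $b$, this would give $B>B_F$, hence $h<h_F$, hence $\bar G>\bar F$. But then $I_G(z)=\int_z^b(\bar F-\bar G)\,d\theta<0$, contrary to $G\in\cG_F$. Thus $k$ is convex.

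The distributions $G$ and $F$ agree outside $[a,b]$, and have the same mass and mean on it. By Theorem~\ref{t1},
\[
U(\beta)\leq\int k\,dF=\int k\,dG=\int\psi_B\,dG.
\]

It remains to attain this value. We have $D=0$ on $[\ell,\tu]$ and $D>0$ on $[a,\ell)$. Below $a$, $D'=f[\eta(\theta,0)-h_F]<0$ because $a<\hat\theta$. Hence $D\geq0$, and $\cL(A)\geq0=\cL(B)$ for all $A\in\cB$. Using the maximizer for $B$ as a feasible choice in $H(\theta,A)$,
\[
\int\psi_A\,dG\geq\int\psi_B\,dG+\cL(A)-\cL(B)\geq\int\psi_B\,dG.
\]
By Lemma~\ref{fixed}, $G$ is the distribution of an optimal outcome.

That distribution is unique by Theorem~\ref{t2}. Its support determines $a$ and $\ell$. Its hazard rate determines $B$ above $\ell$, and hence $\kappa$. The point $b$ is where $\psi_B$ changes from affine to strictly convex. The admissible quadruple is therefore unique.

\medskip\noindent\emph{Step 5: the threshold.}
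Changing $\tl$ within $[0,a]$ only rescales $\bar F$ and $\bar G$ above $a$. A quadruple that is admissible with $a>\tl$ is thus admissible for every lower endpoint in $[0,a]$.

Let $\theta^*$ be the value of $a$ when $\tl=0$. By uniqueness, the same quadruple solves the problem for all $\tl\leq\theta^*$. If some $\tl>\theta^*$ had $a>\tl$, its quadruple would also be admissible at zero, contradicting uniqueness. Hence $a=\max\{\tl,\theta^*\}$, which completes (ii).

\medskip\noindent\emph{Step 6: the seller's information.}
Step 1 covers $\tl\geq\hat\theta$. If $\theta^*\leq\tl<\hat\theta$, then $G$ has support $[\ell,\tu]$ and inverse hazard rate $h$. Its virtual net value is $\rho\theta-h=C'(x)$, which is positive and increasing. An uninformed seller therefore chooses $x$, and the payoffs are those in \eqref{pay}.

Now let $\tl<\theta^*$, and suppose an optimal outcome has an uninformed seller. By the argument for \eqref{profit}, its supremum is attained by a nondecreasing $y$ equal to $x$ $G$-almost everywhere. Since $x$ is continuous on $(\tl,a)$, the two agree there. Take $z_1<z_2$ in this interval and put
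\[
A=\min\{y,y(z_2)\}-\min\{y,y(z_1)\}.
\]
For $\varepsilon\in[0,1]$, the schedule $y-\varepsilon A$ is nonnegative and nondecreasing. The derivative of profit at $\varepsilon=0$ is $\cL(A)=\int_{z_1}^{z_2}D\,dx$, which is positive by Step 3. This contradicts the seller's optimality and proves (iii).\qed

\subsection{Proof of Corollary~\ref{cor}}

If $\tl\geq\hat\theta$ at $\beta=0$, the Mussa--Rosen payoff is the unique payoff that maximizes consumer surplus. It is therefore Pareto efficient.

Conversely, suppose it is Pareto efficient. It lies in the convex set $K$ from the proof of Theorem~\ref{t1}(ii), so it maximizes a nonzero, nonnegative combination of the two payoffs. Its consumer surplus is positive, whereas maximizers of profit, or of $\CS+\beta\Pi$ with $\beta\geq1$, leave none. It is thus optimal for some $\beta\in[0,1)$.

Theorem~\ref{t3} gives $\tl\geq\hat\theta$ at that weight. The value $\varphi(\theta,0)$ solves $\phi+\alpha q(\phi)/q'(\phi)=\rho\theta$, so $\eta(\theta,0)$ increases with $\alpha$. Hence $\hat\theta$ increases with $\beta$, and the inequality also holds at $\beta=0$. For power costs, $q/q'=(\gamma-1)\phi$, which gives the stated condition.\qed

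\end{document}
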